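\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\hQ}{\hat Q}
\newcommand{\hm}{\hat m}
\newcommand{\hc}{\hat\chi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Kabashima's Replica Formula\\
for Convex Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kabashima's replica formula gives the limiting distribution of a convex
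generalized linear estimator when the data matrix is rotationally invariant.
Gerbelot, Abbara and Krzakala obtained it from a state evolution theorem, a
control-theoretic convergence analysis at large ridge penalty, and an analytic
continuation in that penalty. We give a short, self-contained proof that treats
the original problem directly. In the limit, a Haar matrix becomes a unitary
operator exchanging a Gaussian subspace with its orthogonal complement. One
Pythagorean identity then solves the limiting problem, and a volume bound shows
that every minimizer is close to that solution. Linear programs, such as the
$\ell_1$ support vector machine, take one further argument. Neither smoothness
nor strong convexity is needed, and the concentration and analyticity hypotheses
of the original theorem are removed.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

In the teacher-student model, labels are produced from an unknown vector
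$\bv x_0\in\R^N$ and a data matrix $\bv F\in\R^{M\times N}$ by the entrywise rule
\[
 \bv y=\varphi(\bv z_0,\boldsymbol\omega_0),\qquad \bv z_0=\bv F\bv x_0,
\]
where $\boldsymbol\omega_0$ has i.i.d.\ centered Gaussian entries, possibly of
variance zero. The student computes
\begin{equation}\label{student}
 \hat{\bv x}\in\argmin_{\bv x\in\R^N}\Big\{\sum_{i=1}^M g((\bv F\bv x)_i,y_i)
 +\sum_{i=1}^N f(x_i)\Big\},\qquad \hat{\bv z}=\bv F\hat{\bv x},
\end{equation}
with a convex loss $g$ and a convex penalty $f$. We take
$\bv F=\bv U\bv D\bv V^\top$, with $\bv U,\bv V$ Haar orthogonal and $\bv D$
rectangular diagonal, and let $N\to\infty$ with $\alpha=M/N$ fixed. The replica
method predicts the limiting joint law of the entries of $\bv x_0$ and
$\hat{\bv x}$ \cite{Kab08,TK22}. This prediction is Theorem~1 of Gerbelot, Abbara
and Krzakala \cite{GAK}. Our purpose is to prove that theorem by elementary
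means.

\subsection{Main contributions}

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We prove the formula with $f$ and $g$ left as they are. The linear matrix
inequality, the analytic approximation, the analytic continuation and the two
vanishing ridge penalties of \cite{GAK} all disappear. Convergence comes from the
identity \eqref{pyth}.
\item We import no state evolution theorem. The only estimates quoted are
standard tail bounds and two classical inequalities on the sphere.
\item The conclusion holds for every minimizer and every pseudo-Lipschitz
observable of order two. We do not assume that the estimator is bounded or that
its observables converge.
\item The parameter $\hQ_{2x}$ of the formula is taken to be positive in
\cite{GAK}. We also treat the boundary value $\hQ_{2x}=0$, which corresponds to
unpenalized regression. There the formula can fail, and we prove it under a
condition on the least singular value.
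\end{itemize}

\subsection{Related work}

For Gaussian matrices, formulas of this kind follow from approximate message
passing \cite{BM12,DM16} or from Gordon's inequality \cite{TAH18}. For
rotationally invariant matrices, the proofs in \cite{GAK20,GAK} rest on vector
approximate message passing (VAMP) and its state evolution
\cite{RSF19,SRF16,FRS18}. The closest later work is that of Li and Sur
\cite{LS}. They show that the VAMP iterates are Cauchy and deduce the risk of
penalized least squares. Tan, Yang and Rush \cite{TYR} extend this to general
convex penalties with any positive ridge term. Both papers need invariance on
the right only, and both concern the square loss. We know of no earlier proof
for general losses other than \cite{GAK}.

Several of our ingredients are borrowed. Revealing a random matrix one direction
at a time is the conditioning method of Bolthausen and of Bayati and Montanari
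\cite{Bol14,BM11}; Haar versions are in \cite{RSF19,Tak20,Lu21}. For Gaussian
matrices, related limiting descriptions appear in Yang's tensor programs
\cite{Yang19} and in the Hilbert space lifting of \cite{CCPV}. The iteration in
Section~\ref{sec:conv} is two-layer VAMP with its parameters frozen at the fixed
point, a device used in \cite{DM16,GAK20,LS}. Restricted singular values replace
strong convexity in \cite{BM12}, and we bound them by the volume method
associated with Kashin's theorem \cite{Kas77,Sza78}. Appendix~\ref{app:rot}
follows Milman's proof of Dvoretzky's theorem \cite{MS86}. What we add is the
argument that joins these tools, in particular the use of \eqref{pyth} and the
treatment of linear programs.

\section{Background}

\subsection{Variable splitting}

All vectors, whatever their length, carry the inner product
$\ip{\bv a}{\bv b}=N^{-1}\sum_i a_ib_i$ and its norm $\|\cdot\|$. We stack
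$\bv w=(\bv x,\bv z)\in\R^{N+M}$ and speak of the $x$-block and the $z$-block.
Put $\ell_i=f$ on the first and $\ell_i=g(\cdot,y_i)$ on the second. Then
$\hat{\bv w}=(\hat{\bv x},\hat{\bv z})$ minimizes
\[
 \Phi(\bv w)=\frac1N\sum_i\ell_i(w_i)\qquad\text{over}\qquad
 L=\{(\bv x,\bv F\bv x):\bv x\in\R^N\}.
\]
A point $\bv w\in L$ is optimal if some $\bv s\in L^\perp$ satisfies
$s_i\in\partial\ell_i(w_i)$ for all $i$. We write $\Pi$ for the orthogonal
projection onto $L$.

The proximal map
$\Prox_{\ell/Q}(h)=\argmin_w\{\ell(w)+\frac Q2(w-h)^2\}$ is nondecreasing and
$1$-Lipschitz. It sends $h$ to $w$ exactly when $Q(h-w)\in\partial\ell(w)$. In
particular it is onto when $\ell$ is finite.

\subsection{Vector sequences and their limits}

Give each index mass $1/N$. Finitely many vector sequences \emph{converge
empirically} to functions on a finite measure space $(\Omega,\mu)$ if their joint
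empirical measure converges to the joint law of the functions, weakly and with
second moments. Averages of pseudo-Lipschitz functions of order two then
converge. Words such as Gaussian, independent and mean square refer to $\mu$
normalized to mass one.

A \emph{limit space} is such an $(\Omega,\mu)$, generated by countably many
\emph{coordinates}. Each coordinate is paired with a vector sequence, and every
finite subfamily converges empirically. We say that $\bv a$ \emph{represents}
$A\in L^2(\Omega)$, and write $\bv a\simeq A$, if this remains true when the pair
$(\bv a,A)$ is added to the family.

Lipschitz functions $\psi$ of finitely many coordinates are dense in
$L^2(\Omega)$, and each is represented by the same function $\boldsymbol\psi$ of
the coordinate vectors. So $\bv a\simeq A$ exactly when, for each
$\varepsilon>0$, some $\psi$ has $\|A-\psi\|<\varepsilon$ and
$\limsup_N\|\bv a-\boldsymbol\psi\|<\varepsilon$. Three facts follow. Every $A$
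has a representative, by a diagonal argument. Finitely many representatives
converge jointly, so their inner products converge. The relation $\simeq$ is
linear and is preserved under approximation in norm.

\section{Main result}

Let $x_0\sim p_{x_0}$ and $\lambda\sim p_\lambda$ follow the limiting laws of the
entries of $\bv x_0$ and of the $N$ eigenvalues of $\bv F^\top\bv F$. Put
$\rho_x=\E x_0^2$ and $\rho_z=\rho_x\E\lambda/\alpha$. Let $z_0$ and $\xi$ be
centered Gaussians of variances $\rho_z$ and $1$, and let $\omega_0$ follow the
noise law. These variables are independent, and $y=\varphi(z_0,\omega_0)$.

The formula has twelve unknowns: $\hQ_{1b}>0$,
$\hQ_{2b},\hc_{1b},\hc_{2b}\ge0$ and $\hm_{1b},\hm_{2b}\in\R$, for
$b\in\{x,z\}$. Writing $b_0$ for $x_0$ or $z_0$, set
\begin{gather*}
 \chi_b=\frac1{\hQ_{1b}+\hQ_{2b}},\qquad
 m_b=\rho_b\chi_b(\hm_{1b}+\hm_{2b}),\qquad
 q_b=\frac{m_b^2}{\rho_b}+\chi_b^2(\hc_{1b}+\hc_{2b}),\\
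 H_b=\frac{\hm_{1b}b_0+\sqrt{\hc_{1b}}\,\xi}{\hQ_{1b}},\qquad
 \eta_x=\Prox_{f/\hQ_{1x}},\qquad \eta_z=\Prox_{g(\cdot,y)/\hQ_{1z}},\\
 \nu=\hQ_{2x}+\lambda\hQ_{2z},\qquad
 r=\frac{\hm_{2x}+\lambda\hm_{2z}}{\nu},\qquad
 \pi_x=1,\qquad \pi_z=\frac\lambda\alpha .
\end{gather*}
After rearrangement, the fixed point equations of \cite[Theorem 1]{GAK} read,
for $b\in\{x,z\}$,
\begin{subequations}\label{FP}
\begin{align}
 \E\,\eta_b'(H_b)&=\hQ_{1b}\chi_b, & \E[b_0\,\eta_b(H_b)]&=m_b, &
 \E\,\eta_b(H_b)^2&=q_b,\label{FPa}\\
 \E[\pi_b/\nu]&=\chi_b, & \rho_x\E[\pi_b r]&=m_b, &
 \E\Big[\pi_b\Big(\rho_xr^2+\frac{\hc_{2x}+\lambda\hc_{2z}}{\nu^2}\Big)\Big]&=q_b.
 \label{FPb}
\end{align}
\end{subequations}
At a solution all these terms are defined. In particular $\eta_b'(H_b)$ exists
almost surely, which is automatic if $\hc_{1b}>0$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
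\item The function $f:\R\to\R$ is convex, $g$ is continuous and convex in its
first argument, and \eqref{student} has a minimizer.
\item The teacher $\varphi$ is continuous at almost every $(z_0,\omega_0)$. For
some $C$ and $k$, the subgradients satisfy $|\partial f(x)|\le C(1+|x|)$ and
$|\partial_zg(z,\varphi(z_0,\omega_0))|\le C(1+|z|+|z_0|^k+|\omega_0|^k)$.
\item The vector $\bv x_0$ and the eigenvalues of $\bv F^\top\bv F$ converge
empirically, $\rho_x>0$, and $p_\lambda\ne\delta_0$ has compact support.
\item The Haar matrices $\bv U,\bv V$ are independent of each other and of
$(\bv x_0,\boldsymbol\omega_0,\bv D)$.
\item The system \eqref{FP} has exactly one solution.
\item If $\hQ_{2x}=0$, then $\liminf_N\lambda_{\min}(\bv F^\top\bv F)>0$.
\end{enumerate}
\end{assumption}

Items (a)--(e) are Assumption~1 of \cite{GAK} without its concentration and
analytic approximation hypotheses, and with coercivity weakened to the existence
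of a minimizer. The subgradient bound imposed there already forces $f$ and $g$ to
be finite. The dependence of $g$ on the label is left implicit there, and we have
spelled it out in a form that also admits sign labels. Item (f) is void when the
parameters $\hQ$ are positive, as they are taken to be in
\cite[Section 3]{GAK}.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, almost surely, for every choice of minimizers in
\eqref{student} and every pseudo-Lipschitz $\phi:\R^2\to\R$ of order two,
\[
 \frac1N\sum_{i=1}^N\phi(x_{0,i},\hat x_i)\to\E\,\phi(x_0,\eta_x(H_x)),\qquad
 \frac1M\sum_{i=1}^M\phi(z_{0,i},\hat z_i)\to\E\,\phi(z_0,\eta_z(H_z)).
\]
\end{theorem}

\begin{corollary}
Almost surely $\|\hat{\bv x}-\bv x_0\|^2\to\rho_x-2m_x+q_x$. If $q_x>0$, the
angle between $\hat{\bv x}$ and $\bv x_0$ tends to
$\arccos(m_x/\sqrt{\rho_xq_x})$.
\end{corollary}

Item (f) cannot simply be dropped. Take $f=0$, $g=\frac12(z-y)^2$,
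$y=z_0+\omega_0$ with unit noise variance, and $\alpha=2$. Let
$\lfloor\sqrt N\rfloor$ eigenvalues equal $N^{-1/2}$ and the others equal $1$, so
that $p_\lambda=\delta_1$. The unique solution of \eqref{FP} has $\hQ_{2x}=0$,
$m_x=\rho_x$ and $q_x=\rho_x+1$, and predicts the error $1$. The true error is
$N^{-1}\sum_{i\le N}(\bv U^\top\boldsymbol\omega_0)_i^2/\lambda_i$, which tends
to $2$. The example also shows that the limit of vanishing ridge penalty need not
commute with $N\to\infty$.

\section{Proof of Theorem \ref{main}}

The proof has three steps:
\begin{enumerate}[label=(\roman*),nosep]
\item replace $\bv U$ and $\bv V$ by operators on limit spaces;
\item solve the limiting problem;
\item show that every minimizer represents that solution.
\end{enumerate}
We condition throughout on $\bv x_0$, $\bv D$ and $\boldsymbol\omega_0$.

We use three limit spaces. The spaces $\Omega_x$ and $\Omega_z$ belong to the two
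blocks and have masses $1$ and $\alpha$. The space $\Omega'$ belongs to the
indices $i\le\max(M,N)$ of the singular values, which we pad with zeros. Its
subsets $\Omega_x'$ and $\Omega_z'$ correspond to $i\le N$ and $i\le M$.

\begin{lemma}[Limit of the Haar matrices]\label{haar}
There are deterministic spaces as above and unitary operators
$\cV:L^2(\Omega_x')\to L^2(\Omega_x)$ and $\cU:L^2(\Omega_z')\to L^2(\Omega_z)$
such that, for suitable random coordinate vectors, the following holds almost
surely.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\bv a\simeq A$ if and only if $\bv V\bv a\simeq\cV A$, and likewise for
$\bv U$ and $\cU$.
\item The singular values and the noise represent variables $d$ and $\omega$. The
vectors $\bv x_0$, $\bv V^\top\bv x_0$, $\bv U^\top\bv z_0$, $\bv z_0$ represent
the \emph{signals} $X_0$, $X_0'$, $Z_0'=dX_0'$, $Z_0$. The variables $X_0'$ and
$Z_0$ are centered Gaussians of variances $\rho_x$ and $\rho_z$.
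\item Each of the four $L^2$ spaces is the orthogonal sum of the line spanned by
its signal, a nonzero space $\cG$ of centered jointly Gaussian variables, and a
remainder $\cN$. The operators exchange the last two:
\[
 \cV\cG_x'=\cN_x,\qquad \cV\cN_x'=\cG_x,\qquad
 \cU\cG_z'=\cN_z,\qquad \cU\cN_z'=\cG_z .
\]
\item On $\Omega_x$, $X_0$ and $\cG_x$ are independent. On $\Omega_z$, so are
$Z_0$, $\omega$ and $\cG_z$. Finally $X_0'$, $\cG_x'$ and $\cG_z'$ are
restrictions of Gaussian families on $\Omega'$ that are independent of each other
and of $(d,1_{\Omega_x'},1_{\Omega_z'})$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:haar}.\end{proof}

From now on $\Omega=\Omega_x\sqcup\Omega_z$, and a symbol without a block index
is read blockwise. Thus $\hQ_1$ equals $\hQ_{1x}$ on $\Omega_x$ and $\hQ_{1z}$ on
$\Omega_z$, the space $\cG$ is $\cG_x\oplus\cG_z$, and $\ell$ is $f$ or
$g(\cdot,\varphi(Z_0,\omega))$. The \emph{data} are $X_0$ on $\Omega_x$ and
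$(Z_0,\omega)$ on $\Omega_z$. Put
\[
 \cL=\{(\cV A,\cU(dA)):A\in L^2(\Omega_x')\},\qquad W_0=(X_0,Z_0)\in\cL .
\]
In the singular bases, $\Pi$ acts entrywise through the bounded continuous
multipliers $d^j/(1+d^2)$, $j=0,1,2$. Hence, if $\bv w\simeq W$, then $\Pi\bv w$
represents the projection of $W$ onto $\cL$.

Put $\kappa_b=\hQ_{1b}\chi_b=\E\,\eta_b'(H_b)\in(0,1]$. The first equations in
\eqref{FPb} give
\begin{equation}\label{count}
 \kappa_x=\E[\lambda\hQ_{2z}/\nu]=\alpha(1-\kappa_z).
\end{equation}
In particular $\hQ_{2z}>0$. By Assumption~\ref{ass}(f), $\nu$ is bounded away
from zero.

\begin{lemma}[Solution of the limiting problem]\label{pair}
There is $G^*\in\cG$, with variance $\hc_{1b}$ in block $b$, such that
\[
 H=(\hm_1W_0+G^*)/\hQ_1,\qquad W^*=\eta(H),\qquad
 S^*=\hQ_1(H-W^*)\in\partial\ell(W^*)
\]
satisfy $W^*\in\cL$ and $S^*\in\cL^\perp$.
\end{lemma}
\begin{proof}See Section~\ref{sec:conv}.\end{proof}

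The pair $(W_0,W^*)$ has the law claimed in Theorem~\ref{main}, so it remains to
prove $\hat{\bv w}\simeq W^*$. A minimizer can move away from $W^*$ only where
$\ell$ is affine. At each point of $\Omega$, consider the closed interval
\[
 I=\{t\in\R:\ell(W^*+t)=\ell(W^*)+tS^*\},\qquad\text{and let}\qquad
 J=\{I\neq\{0\}\}\subset\Omega .
\]
For $t\in I$ we have $\eta(H+t)=W^*+t$, so $\eta'(H)=1$ almost everywhere on $J$.
With \eqref{count}, this gives
\begin{equation}\label{sizeJ}
 \mu(J\cap\Omega_x)\le\kappa_x,\qquad \mu(J)\le\kappa_x+\alpha\kappa_z=\alpha .
\end{equation}
The codimension of $L$ is $\alpha N$. The next lemma says that a vector of $L$
cannot concentrate on noticeably fewer indices.

\begin{lemma}[Volume bound]\label{vol}
There is $\gamma_0>0$ such that for each $\gamma>0$ there is $c>0$ with the
following property. Almost surely, for large $N$,
\[
 \|\bv w_{\Sigma^c}\|\ge c\|\bv w\|
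\]
for all $\bv w\in L$ and all sets $\Sigma$ of at most $(\alpha-\gamma)N$ indices,
of which at most $(\kappa_x+\gamma_0)N$ lie in the $x$-block.
\end{lemma}
\begin{proof}See Appendix~\ref{app:vol}.\end{proof}

Consider vectors $\bv u\in L$ with $\|\bv u\|\le1$. By tightness, every
subsequence has a further subsequence along which the joint empirical laws of
$\bv u$ and the coordinate vectors converge weakly. The limit defines a variable
$\Delta$ on an extension of $\Omega$, and the convergence is joint with any
represented vectors. Call such a subsequence \emph{flat} if $\Delta\in I$ almost
everywhere.

\begin{lemma}[Flat subsequences]\label{flat}
Almost surely, every flat subsequence has $\mu(\Delta\ne0)<\alpha$.
\end{lemma}
\begin{proof}
This is immediate if $\mu(J)<\alpha$. The case $\mu(J)=\alpha$ is treated in
Appendix~\ref{app:crit}.
\end{proof}

We have $\mu(J)<\alpha$ whenever the loss or the penalty is strictly convex. This
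includes the LASSO, logistic regression with any penalty, and the
ridge-penalized support vector machine. For these problems
Appendix~\ref{app:crit} can be skipped, and uniqueness in
Assumption~\ref{ass}(e) is not used.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\bv h\simeq H$, and set $w_i=\Prox_{\ell_i/\hQ_1}(h_i)$ and
$\bv s=\hQ_1(\bv h-\bv w)$. Then $s_i\in\partial\ell_i(w_i)$. In the $x$-block,
$w_i$ is a Lipschitz function of $h_i$. In the $z$-block, it is an almost
everywhere continuous function of $(h_i,z_{0,i},\omega_{0,i})$, bounded by
$C(1+|h_i|+|z_{0,i}|^k+|\omega_{0,i}|^k)$. The square of this bound is uniformly
integrable, because $\boldsymbol\omega_0$ is Gaussian and $\bv z_0$ is a bounded
multiple of a Gaussian vector. Hence $\bv w\simeq W^*$ and $\bv s\simeq S^*$.
Lemma~\ref{pair} gives
\[
 \|\Pi\bv w-\bv w\|\to0,\qquad \|\Pi\bv s\|\to0 .
\]

The function
\[
 B(\bv v)=\frac1N\sum_i\big[\ell_i(w_i+v_i)-\ell_i(w_i)-s_iv_i\big]
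\]
is convex, vanishes at $0$, and has nonnegative summands. Since
$\hat{\bv w}\in L$ and $\Phi(\hat{\bv w})\le\Phi(\Pi\bv w)$,
\[
 B(\hat{\bv w}-\bv w)\le\Phi(\Pi\bv w)-\Phi(\bv w)-\ip{\bv s}{\Pi\bv w-\bv w}
 -\ip{\Pi\bv s}{\hat{\bv w}-\bv w}\le o(1)\,(1+\|\hat{\bv w}-\bv w\|).
\]
The last step uses the subgradient bounds and the Cauchy--Schwarz inequality. Put
$\bv v=(\hat{\bv w}-\bv w)/(1+\|\hat{\bv w}-\bv w\|)$ and $\bv u=\Pi\bv v$. Then
$B(\bv v)\to0$ by convexity, and $\|\bv u-\bv v\|\to0$.

Take any subsequence along which $\bv u$ has a limit $\Delta$. The summands of
$B(\bv v)$ converge in law to $\ell(W^*+\Delta)-\ell(W^*)-S^*\Delta$, which must
therefore vanish. So the subsequence is flat, and by Lemma~\ref{flat},
$\mu(\Delta\neq0)<\alpha-\gamma$ for some $\gamma>0$. Together with
\eqref{sizeJ}, this shows that for each $\varepsilon>0$ Lemma~\ref{vol}
eventually applies to $\Sigma=\{i:|u_i|\ge\varepsilon\}$. It gives
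$c\|\bv u\|\le\varepsilon\sqrt{1+\alpha}$, with $c$ independent of $\varepsilon$.
Thus $\|\bv u\|\to0$, so $\|\hat{\bv w}-\bv w\|\to0$ and
$\hat{\bv w}\simeq W^*$.
\end{proof}

\section{Convergence analysis in the limit: proof of Lemma \ref{pair}}
\label{sec:conv}

Call a pair $(W,S)$ in $L^2(\Omega)$ \emph{split}, with parts $G\in\cG$ and
$K\in\cN$, if
\begin{equation}\label{split}
 \hQ_1W+S=\hm_1W_0+G,\qquad \hQ_2W-S=\hm_2W_0+K,\qquad
 W=\frac m\rho W_0+\chi(G+K).
\end{equation}
Any two of these equations imply the third. The difference of two split pairs
has $\delta W=\chi(\delta G+\delta K)$ and
$\delta S=\chi(\hQ_2\delta G-\hQ_1\delta K)$. Since $\cG\perp\cN$, in each block
\begin{equation}\label{pyth}
 \ip{\delta W}{\delta S}
 =\chi^2\big(\hQ_2\|\delta G\|^2-\hQ_1\|\delta K\|^2\big).
\end{equation}
Let $\mathcal S_1\subset\cG$ and $\mathcal S_2\subset\cN$ consist of the elements
whose mean square in block $b$ is $\hc_{1b}$ and $\hc_{2b}$, respectively. Each
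line of \eqref{FP} provides a map between these sets.

\subsection{The two half-steps}

\paragraph{Proximal half-step.}
Given $G\in\mathcal S_1$, let $W=\eta((\hm_1W_0+G)/\hQ_1)$, and define
$S\in\partial\ell(W)$ by the first equation in \eqref{split}. By Gaussian
integration by parts and \eqref{FPa}, the component of $W$ in $\cG$ is
$(\E\eta')G/\hQ_1=\chi G$. By \eqref{FPa} again, its component along the signal
is $(m/\rho)W_0$ and its mean square is $q$. So $(W,S)$ is split, with
$K\in\mathcal S_2$.

\paragraph{Linear half-step.}
Given $K\in\mathcal S_2$, let $\Gamma_x=\cV^*K_x\in\cG_x'$ and
$\Gamma_z=\cU^*K_z\in\cG_z'$. These are independent Gaussians of variances
$\hc_{2x}$ and $\hc_{2z}$. With $\lambda=d^2$, put
\begin{equation}\label{lin}
 A=rX_0'+\frac{\Gamma_x+d\,\Gamma_z}{\nu},\qquad W=(\cV A,\cU(dA))\in\cL,
\end{equation}
and define $S$ by the second equation in \eqref{split}. Substitution gives
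$\cV^*S_x+d\,\cU^*S_z=0$, that is, $S\in\cL^\perp$. By Lemma~\ref{haar}(d), the
three columns of \eqref{FPb} say the following about $A$ and $dA$:
\begin{itemize}[nosep]
\item their components in $\cG_x'$ and $\cG_z'$ are $\chi_x\Gamma_x$ and
$\chi_z\Gamma_z$;
\item their components along the signals are $(m_x/\rho_x)X_0'$ and
$(m_z/\rho_z)Z_0'$;
\item their mean squares are $q_x$ and $q_z$.
\end{itemize}
The remaining components lie in $\cN_x'$ and $\cN_z'$, which $\cV$ and $\cU$ send
into $\cG$. So $(W,S)$ is split, with parts $G^+\in\mathcal S_1$ and $K$.

\subsection{The fixed point}

Let $\mathcal T:G\mapsto K\mapsto G^+$ be the composition, a continuous map of
$\mathcal S_1$ into itself. Use the seminorm $|G|^2=\ip G{\chi^2\hQ_2G}$. Take
two inputs and sum \eqref{pyth} over the blocks. For the linear half-step the
left side is zero, because $\delta W\in\cL$ and $\delta S\in\cL^\perp$.
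Subtracting the identity for the proximal half-step gives
\begin{equation}\label{diss}
 |\delta G^+|^2=|\delta G|^2-\ip{\delta W}{\delta S},
\end{equation}
where $\delta W$ and $\delta S$ come from the proximal half-step. By monotonicity
of $\partial\ell$, we have $\delta W\,\delta S\ge0$ pointwise.

We claim that $\ip{\delta W}{\delta S}>0$ when $|\delta G|>0$. Take a block with
$\hQ_2>0$ and $\delta G\neq0$. The two inputs have equal variance, so their sum
and difference are independent. Given the data and the sum, the two arguments of
$\eta$ are thus $h\pm t$, with $h$ fixed and $t$ a nondegenerate Gaussian. The
product $\delta W\,\delta S$ vanishes only if the chord of $\eta$ between these
points has slope $0$ or $1$. Suppose this holds for almost every $t$. The slope
is continuous in $t>0$, hence constant, so $\eta$ is constant or a translation.
It is onto, so it is a translation. This cannot happen almost surely, since
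$\hQ_2>0$ means $\kappa<1$. The claim follows.

The quantity $\ip{\delta W}{\delta S}$ is a continuous function of
$(\|\delta G_x\|,\|\delta G_z\|)$ on a compact rectangle. So it is at least some
$c_\varepsilon>0$ when $|\delta G|\ge\varepsilon$. By \eqref{diss}, any two
orbits of $\mathcal T$ come within $\varepsilon$ of each other, and stay so,
after a number of steps that depends only on $\varepsilon$. Comparing an orbit
$(G^n)$ with its shifts shows that it is Cauchy for $|\cdot|$.

By \eqref{pyth} and monotonicity, $\hQ_1\|\delta K\|^2\le\hQ_2\|\delta G\|^2$ in
each block. So $(K^n)$ is Cauchy in norm, and by \eqref{lin} so is $(G^{n+1})$.
The limit $G^*$ is a fixed point of $\mathcal T$. At $G^*$ the two half-steps
produce split pairs with the same parts $(G^*,K^*)$, hence the same pair. This
proves Lemma~\ref{pair}.\qed

\appendix

\section{Limit of the Haar matrices: proof of Lemma \ref{haar}}\label{app:haar}

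Start with the coordinates $X_0$ on $\Omega_x$, $\omega$ on $\Omega_z$, and
$d,1_{\Omega_x'},1_{\Omega_z'}$ on $\Omega'$. We reveal $\bv U$ and $\bv V$ by
successive queries. Let $\mathcal F_n$ be the information available after $n$
queries. We maintain two properties.
\begin{itemize}[itemsep=1pt]
\item Given $\mathcal F_n$, the matrices $\bv U$ and $\bv V$ are independent.
Each is uniform among the orthogonal matrices that agree with it on a revealed
subspace.
\item The revealed subspace for $\bv V$ has an orthogonal basis
$\bv e_j'\simeq E_j'$, with images $\bv e_j=\bv V\bv e_j'\simeq E_j$, all of mean
square one. The same holds for $\bv U$.
\end{itemize}

\paragraph{One query.}
Let $\bv a$ be $\mathcal F_n$-measurable and represent a function $A$ of the
existing coordinates. Say $A\in L^2(\Omega_x)$; the other three cases are
identical. If $A$ is in the span of the $E_j$, do nothing. Otherwise the
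Gram--Schmidt procedure gives, for large $N$, a new vector $\bv e\simeq E$.

Given $\mathcal F_n$, the response $\bv e'=\bv V^\top\bv e$ is uniform on a
sphere in the orthogonal complement of the $\bv e_j'$. Multiply it by an
independent radius and add an independent Gaussian vector in the span of the
$\bv e_j'$. This produces a standard Gaussian vector $\boldsymbol\xi$,
independent of $\mathcal F_n$, whose normalized projection is $\bv e'$. We reveal
$\boldsymbol\xi$, which preserves the first property. The projection removes
finitely many directions, so $\|\bv e'-\boldsymbol\xi\|\to0$ almost surely.

Declare $\boldsymbol\xi$ a new coordinate vector, extending it by independent
Gaussian entries if the index set is longer. Its limit $E'$ is a standard
Gaussian independent of the older coordinates. Indeed, Hoeffding's inequality
handles bounded Lipschitz test functions, the $\chi^2$ tail bound handles the
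second moment, and the Borel--Cantelli lemma applies. So $\bv e'\simeq E'$, which
is the second property.

\paragraph{The list of queries.}
Query $\bv x_0$ first. Then $\bv V^\top\bv x_0$ is a standard Gaussian vector
$\boldsymbol\xi$ times a scalar tending to $\sqrt{\rho_x}$. Next query
$\bv D\bv V^\top\bv x_0$. This vector represents $dX_0'$: if $\Lambda$ lies above
the support of $p_\lambda$, then
$N^{-1}\sum_i\lambda_i\xi_i^2 1\{\lambda_i>\Lambda\}\to0$ by the Cauchy--Schwarz
inequality and Assumption~\ref{ass}(c). The response shows that $\bv z_0$ is a
standard Gaussian vector times a scalar tending to $\sqrt{\rho_z}$.

After that, query in each of the four spaces every sine and cosine of a rational
linear combination of coordinates. Order the queries so that coordinates created
along the way are also served. By uniqueness of the Fourier transform, these
functions span a dense subspace of $L^2$. So the $E_j$ and the $E_j'$ form
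orthogonal bases, and $\cV E_j'=E_j$ defines a unitary operator. Define $\cU$ in
the same way. Statement (a) holds for finite combinations of basis elements, and
extends because $\bv U$ and $\bv V$ are isometries.

The first element of each basis spans the signal. Among the others, let $\cG$ be
the closed span of the responses and $\cN$ that of the queries. Each pair
$(E_j',E_j)$ consists of one query and one response, so the operators exchange
these spaces. The responses are independent Gaussian coordinates, which gives
(d). Finally, each $\cN$ is nonzero, since no $L^2$ space here is spanned by its
signal and its Gaussian responses: the constants lie in $\cN_x'$, $\cN_z'$ and
$\cN_z$, and $G^2-1\in\cN_x$ for a standard Gaussian $G\in\cG_x$. Hence each
$\cG$ is nonzero.\qed

\section{The volume bound: proof of Lemma \ref{vol}}\label{app:vol}

Let $u$ be uniform on the Euclidean unit sphere of $\R^n$, and let $P$ be a set
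of $p$ indices. Lemma~2.2 of \cite{DG03} gives
$\mathbb P(|u_P|^2\le\beta p/n)\le(e\beta)^{p/2}$. Hence
$\mathbb P(|u_P|\le t)\le e^{n/2}t^p$. The unit sphere of a $j$-dimensional space
has a $t$-net of size $(3/t)^j$. So for a uniformly random $j$-dimensional
subspace $\mathcal E$ and $0<t<1$,
\begin{equation}\label{small}
 \mathbb P\big(\exists u\in\mathcal E:\ |u_P|<t|u|\big)
 \le(3/t)^je^{n/2}(2t)^p\le10^n\,t^{\,p-j}.
\end{equation}
Suppose $p-j$ is at least a fixed multiple of $N$. For small fixed $t$, the bound
stays summable after a union over all $2^{N+M}$ sets
$\Sigma=\Sigma_x\cup\Sigma_z$. We apply this once to $\bv U$ and once to $\bv V$.
Let $\bv w=(\bv x,\bv z)\in L$.

Fix $\Lambda$ above the support of $p_\lambda$, so that
$O=\{i:\lambda_i>\Lambda\}$ has $o(N)$ elements. The vector $\bv z$ lies within
$\sqrt\Lambda\,\|\bv x_{\Sigma_x^c}\|$ of
\[
 \mathcal E=\bv U\big(\bv D\bv V^\top\R^{\Sigma_x}+\R^O\big).
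\]
Given $\bv V$, this subspace is uniformly random, and its dimension is at most
$|\Sigma_x|+o(N)\le|\Sigma_z^c|-\gamma N/2$. So \eqref{small} gives
\[
 \|\bv z\|\le\sqrt\Lambda\,\|\bv x_{\Sigma_x^c}\|
 +t^{-1}\big(\|\bv z_{\Sigma_z^c}\|+\sqrt\Lambda\,\|\bv x_{\Sigma_x^c}\|\big).
\]

If $\hQ_{2x}=0$, then $\|\bv x\|\le C\|\bv z\|$ by Assumption~\ref{ass}(f), and
we are done. Otherwise \eqref{count} gives $\kappa_x<\mathbb P(\lambda>0)$.
Choose $\tau,\gamma_0>0$ with $\mathbb P(\lambda>\tau^2)>\kappa_x+2\gamma_0$.
Apply \eqref{small} to $\bv V^\top\R^{\Sigma_x}$ and
$P=\{i:\lambda_i>\tau^2\}$ to get
\[
 t\|\bv x_{\Sigma_x}\|\le\|(\bv V^\top\bv x_{\Sigma_x})_P\|
 \le\tau^{-1}\|\bv z\|+\|\bv x_{\Sigma_x^c}\| .
\]
The last two displays prove the lemma.\qed

\section{Linear programs: proof of Lemma \ref{flat} when $\mu(J)=\alpha$}
\label{app:crit}

Equality in \eqref{sizeJ} means that $\eta'(H)=1_J$ almost everywhere, so $J$ has
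probability $\kappa_b$ in block $b$. We show first that the limit $\Delta$ of a
flat subsequence has conditional mean zero given $\Omega$. We then show that it
vanishes on a part of $J$.

\subsection{The limiting problem has no flat direction}

Let $J_1\subset J$ be the set where $I$ is neither $\{0\}$ nor $\R$.

\begin{lemma}\label{rigid}
We have $\mu(J_1\cap\Omega_z)>0$. If $Y\in\cL$ and $Y\in I$ almost everywhere,
then $Y=0$.
\end{lemma}

\begin{proof}
Let $b^*=x$ if $\hQ_{2x}>0$, and $b^*=z$ otherwise. Then $\kappa_{b^*}<1$, and an
element of $\cL$ is determined by its $b^*$-block. For $b^*=z$ this uses
Assumption~\ref{ass}(f).

\emph{Step 1: if $t_0W_0+t_1W^*\in I$ almost everywhere, then $t_0=t_1=0$.}
Scale $(t_0,t_1)$ down so that $|t_1|<1$ and the combination lies in $I/2$. Set
\[
 \widetilde W=(1+t_1)W^*+t_0W_0,\qquad
 \widetilde Q_j=\frac{\hQ_j}{1+t_1},\qquad
 \widetilde m_j=\hm_j+t_0\widetilde Q_j\qquad(j=1,2),
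\]
and keep the $\hc_j$. Then $S^*\in\partial\ell(\widetilde W)$, and
$(\widetilde W,S^*)$ satisfies \eqref{split} for the new parameters, with the
same $G^*$ and $K^*$. So $\widetilde W$ is the new proximal output.

The new proximal derivative is again $1_J$. Where $\widetilde W\neq W^*$, the new
point is interior to an affine piece of $\ell$. Elsewhere the point on the graph
of $\partial\ell$ is unchanged, and slope $1$ or $0$ means that this graph has a
horizontal or vertical tangent there, whatever the proximal parameter.

The substitution multiplies $\chi$ and $1/\nu$ by $1+t_1$, and replaces $r$ by
$(1+t_1)r+t_0$. So the first column of \eqref{FP} still holds. Since
$\rho_x\E\pi_b=\rho_b$, both sides in the second column become
$(1+t_1)m_b+t_0\rho_b$. Both sides in the third become
$(1+t_1)^2q_b+2t_0(1+t_1)m_b+t_0^2\rho_b$. The new parameters therefore solve
\eqref{FP}, and uniqueness gives $t_0=t_1=0$.

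\emph{Step 2: $\hc_{1z}>0$.} Suppose $G_z^*=0$. By \eqref{split} and \eqref{lin},
\[
 d\Big(rX_0'+\frac{\Gamma_x^*+d\,\Gamma_z^*}\nu\Big)
 =\frac{m_z}{\rho_z}\,dX_0'+\chi_z\Gamma_z^* .
\]
Compare the coefficients of the three independent Gaussians on $\{d>0\}$. This
gives $\Gamma_x^*=0$, that is, $K_x^*=0$.

If $b^*=x$, then $W_x^*=(m_x/\rho_x)X_0+\chi_xG_x^*$. Here $G_x^*=0$, since
otherwise $\eta_x'(H)=\kappa_x\notin\{0,1\}$. If $b^*=z$, the coefficients of
$\Gamma_z^*$ are $1/\hQ_{2z}\ne\chi_z$, so $K_z^*=0$. In both cases $W^*$ is a
multiple of $W_0$ in block $b^*$, hence in both blocks. This contradicts Step~1.

\emph{Step 3: $J_1$ has positive measure in $\Omega_z$ and in $\Omega_{b^*}$.}
Since $\kappa_z<1$, the loss is not affine for a set of data of positive
probability. For such data $\eta_z$ is not constant, and by Step~2, $H$ has a
positive density. So $\eta_z'(H)=1_J$ is nonzero with positive probability, while
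$I\ne\R$. If $b^*=x$, then $f$ is not affine, so $J_1\cap\Omega_x=J\cap\Omega_x$
has measure $\kappa_x>0$.

\emph{Step 4: the form of $Y$.} In each block write $Y=\Theta+G+K$, where
$\Theta$ is in the span of $W_0,G^*,K^*$, and $G\in\cG$ and $K\in\cN$ are
orthogonal to that span. Then $G$ is independent of the data and $G^*$, and so of
$(\Theta,I)$. Since $Y$ vanishes off $J$, in each block
\[
 \|G\|^2=\ip Y{1_JG}=\kappa\|G\|^2+\ip K{(1_J-\kappa)G}.
\]
Together with $\|(1_J-\kappa)G\|^2=\kappa(1-\kappa)\|G\|^2$, this yields
\begin{equation}\label{one}
 \|\kappa K-(1_J-\kappa)G\|^2=\kappa\chi\big(\hQ_1\|K\|^2-\hQ_2\|G\|^2\big).
\end{equation}

Now apply the linear half-step to $K/\chi$, omitting the signal terms. It gives
$\widetilde G\in\cG$ such that
\[
 \widetilde G+K\in\cL,\qquad \hQ_2\widetilde G-\hQ_1K\in\cL^\perp .
\]
Since $K\perp K^*$ in each block, the Gaussians that enter \eqref{lin} here are
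independent of $(d,X_0',\Gamma_x^*,\Gamma_z^*)$. The variables $\cV^*G_x^*$ and
$\cU^*G_z^*$ are functions of the latter, so $\widetilde G\perp G^*$ in each
block. Pairing $\hQ_2\widetilde G-\hQ_1K$ with $Y$ and with $\widetilde G+K$
gives
$\ip K{\hQ_1K}=\ip G{\hQ_2\widetilde G}=\ip{\widetilde G}{\hQ_2\widetilde G}$.
Therefore, summing over both blocks,
\[
 \ip K{\hQ_1K}-\ip G{\hQ_2G}
 =-\ip{G-\widetilde G}{\hQ_2(G-\widetilde G)}\le0 .
\]
So \eqref{one} vanishes in both blocks, which means $Y=\Theta+1_JG/\kappa$.

\emph{Step 5: conclusion.} Work in block $b^*$. On $J_1$ the variable $Y$ is
confined to a half-line, while $G$ is a Gaussian independent of $(\Theta,I)$. So
$G=0$. By \eqref{split}, $Y=\Theta=t_0W_0+t_1W^*+t_2S^*$ for some scalars.

If $\hc_1=0$, then $S^*$ is a combination of $W_0$ and $W^*$, and we may take
$t_2=0$. Otherwise, for fixed data, $H$ has a density and $Y$ is a Lipschitz
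function of $H$ that vanishes off $J$. Its derivative there is $t_2\hQ_1$. A
Lipschitz function has derivative zero almost everywhere on its zero set, and
$\kappa_{b^*}<1$, so again $t_2=0$. Thus $Y=t_0W_0+t_1W^*$ in block $b^*$, hence
in both blocks. Step~1 gives $Y=0$.
\end{proof}

Along a flat subsequence, $\ip{\bv u}{\bv a}\to\int\Delta A\,d\mu$ whenever
$\bv a\simeq A$, because the products $u_ia_i$ are uniformly integrable. Taking
$A\in\cL^\perp$ shows that the conditional mean of $\Delta$ given $\Omega$ lies
in $\cL$. It also lies in the interval $I$, so it is zero by Lemma~\ref{rigid}.
Hence
\begin{equation}\label{weak}
 \ip{\bv u}{\bv a}\to0\qquad\text{whenever }\bv a\simeq A\in L^2(\Omega).
\end{equation}

\subsection{A random rotation}\label{app:rot}

By Lemma~\ref{rigid}, there are $\beta>0$ and a set $T\subset J\cap\Omega_z$ of
positive measure on which $I\subset[-\beta,\infty)$, or on which
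$I\subset(-\infty,\beta]$. The two cases are symmetric, and we assume the first.
We prove that $\Delta=0$ on $T$, which implies Lemma~\ref{flat}. The idea is that
there are few candidates for $\bv u$, and a random rotation gives each of them
Gaussian entries on $T$, some of which fall below $-\beta$.

\paragraph{Set-up.}
Fix $\delta\in(0,1)$. Define a $1$-Lipschitz function on $\R^M$ and a number
$\theta\in(0,1)$ by
\[
 \Psi(\bv v)=\big\|\min\{1,(\bv v+\beta)_-\}\big\|,\qquad
 (4\theta)^2=\min\Big\{1,\ \frac{\mu(T)}2\,
 \E\min\{1,(\delta\xi/\sqrt\alpha+\beta)_-^2\}\Big\}.
\]
Let $\gamma<\min\{\delta,\theta^2,\gamma_0/2,\mu(T)/2\}$ be small, to be fixed
below. Choose sets $T^\circ\subset J^\circ\cap\Omega_z$ and $J^\circ\subset\Omega$
that depend on finitely many coordinates, have null boundaries, and satisfy
$\mu(J\triangle J^\circ)+\mu(T\triangle T^\circ)<\gamma$. The corresponding index
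sets $T_N\subset J_N$ are $\mathcal F_n$-measurable for some fixed $n$.

Let $\mathcal E\subset\R^M$ consist of the vectors supported on $T_N$ and
orthogonal to the vectors $\bv e_j$ of the $z$-block revealed by time $n$. Write
$\Pi_{\mathcal E}\bv w$ for the projection of the $z$-block of $\bv w$ onto
$\mathcal E$. For $\varepsilon>0$, consider the set of candidates
\[
 \mathcal K=\big\{\bv w\in L:\ \|\bv w\|\le1,\ \ \|\Pi_{\mathcal E}\bv w\|\ge\delta,
 \ \ \#\{i\notin J_N:|w_i|\ge\varepsilon\}\le\gamma N\big\}.
\]

\paragraph{One candidate.}
Let $\bv v$ be uniform on a sphere in $\mathcal E$ of radius between $\delta$ and
$1$. Up to an error that tends to zero in probability, $\bv v$ is a Gaussian
vector on $T_N$ whose entries have variance at least $\delta^2/\alpha$. So the
median of $\Psi(\bv v)$ eventually exceeds $3\theta$. By L\'evy's inequality
\cite[Chapter 2]{MS86}, a $1$-Lipschitz function on the unit sphere of $\R^p$
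falls $\theta$ below its median with probability at most $e^{-(p-2)\theta^2/2}$.
Hence, for large $N$,
\begin{equation}\label{levy}
 \mathbb P(\Psi(\bv v)<2\theta)\le e^{-2c_\delta N},
\end{equation}
where $c_\delta>0$ does not depend on $\gamma$, $n$ or $\varepsilon$.

\paragraph{Counting candidates.}
Let $\Sigma$ be the union of $J_N$ with at most $\gamma N$ other indices. For
large $N$, deleting at most $4\gamma N$ of its elements gives a set to which
Lemma~\ref{vol} applies. So the map $\bv w\mapsto\bv w_{\Sigma^c}$ is bounded
below by $c$ on a subspace of $L$ of codimension at most $4\gamma N$. It
therefore has at most $4\gamma N$ singular values below $c$.

A candidate whose entries off $\Sigma$ are smaller than $\varepsilon$ lies within
$\varepsilon\sqrt{1+\alpha}/c$ of the span of the corresponding singular vectors.
Choose $\varepsilon$ to make this distance $\theta/4$. Then $\mathcal K$ contains
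a $\theta$-net of size at most
\[
 (12/\theta)^{4\gamma N}\sum_{j\le\gamma N}\binom{N+M}j\le e^{c_\delta N},
\]
provided $\gamma$ is small enough in terms of $\delta$. This fixes $\gamma$, and
with it $n$ and $\varepsilon$.

\paragraph{All candidates.}
Given $\mathcal F_n$, let $\bv R$ be an independent Haar orthogonal map of
$\mathcal E$, extended by the identity. It fixes the revealed vectors, so
$(\bv R\bv U,\bv V)$ has the same conditional law as $(\bv U,\bv V)$. It changes
no entry outside $J_N$, so this substitution turns $\mathcal K$ into
$\bv R\mathcal K$. By \eqref{levy} and a union bound, the probability that
$\mathcal K$ has a $\theta$-net of size at most $e^{c_\delta N}$ and also contains
a point with $\Psi(\Pi_{\mathcal E}\bv w)<\theta$ is at most $e^{-c_\delta N}$.
Thus, almost surely, for large $N$,
\begin{equation}\label{all}
 \Psi(\Pi_{\mathcal E}\bv w)\ge\theta\qquad\text{for all }\bv w\in\mathcal K .
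\end{equation}
We intersect these events over $\delta=1/2,1/3,\dots$

\paragraph{Conclusion.}
Take a flat subsequence $\bv u$. By construction, the $E_j$ on $\Omega_z$ are
real analytic functions of independent Gaussian coordinates. They therefore stay
linearly independent when restricted to $T^\circ$. So the Gram matrix of the
vectors $(\bv e_j)_{T_N}$ has an invertible limit, and \eqref{weak} gives
\[
 \|\Pi_{\mathcal E}\bv u-\bv u_{T_N}\|\to0 .
\]
Since $\Delta\ge-\beta$ on $T$, we get
$\limsup\Psi(\Pi_{\mathcal E}\bv u)\le\sqrt\gamma<\theta$. By \eqref{all},
$\bv u\notin\mathcal K$ for large $N$. But $\Delta=0$ off $J$ and
$\mu(J\setminus J^\circ)<\gamma$, so $\bv u$ eventually meets the counting
condition in $\mathcal K$. It follows that $\|\Pi_{\mathcal E}\bv u\|<\delta$ for
large $N$, and so
\[
 \int_T\min\{1,\Delta^2\}\,d\mu\le\delta^2+\gamma\le2\delta .
\]
Letting $\delta\to0$ gives $\Delta=0$ on $T$. Hence
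$\mu(\Delta\neq0)\le\alpha-\mu(T)<\alpha$.\qed

\end{document}
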